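# Sunflowers and the Limits of Approximation Schemes for Weighted Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fernandez de la Vega, Kannan, Karpinski and Vempala gave approximation schemes for weighted MAX-$r$CSP under a density condition that covers dense and metric instances. We prove converses, for fixed $r$, Boolean variables and arbitrary predicates. Our main tool is a local-to-global theorem: if no rescaling of the variables isolates a large sunflower, then the weights are bounded entrywise by a rank-1 tensor of comparable total weight. Such weights have a scheme running in time $2^{O(\epsilon^{-2}\log(1/\epsilon))}$ times a fixed polynomial. Consider a topologically closed class of weights that is preserved by deleting variables, and also either by scaling and identifying variables or by nonnegative linear combinations. We show that the class either has such a scheme or is NP-hard to approximate within some constant factor. For $r=2$ and classes preserved only by nonnegative linear combinations, we show that the number of large singular values determines the infimum of the exponents $\beta$ for which there is a scheme running in time $2^{O(n^\beta)}$. This last lower bound assumes that 3SAT needs circuits of size $2^{m^{1-o(1)}}$ at all large lengths $m$.

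## 1 Introduction

Low-rank approximation accounts for many of the known polynomial-time approximation schemes (PTAS's) for constraint satisfaction. After the schemes for dense instances [AKK95, FK96] and for metric MAX-CUT [FK98], the paper [FKKV05] treated both at once by scaling the weight tensor and decomposing it. Its hypothesis is called core-density. Other sufficient conditions followed, including low threshold rank [BRS11, GS11, OT15], high-dimensional expansion [AJT19], cut pseudorandomness [BV22] and bounded rank-width [DL26]. Here we ask when conditions of this kind are necessary. For unbounded domains, exact solvability on a class of graphs is characterized in [GSS01], and an analogue for approximation is proposed in [RWZ21]. That setting excludes the dense instances. For Boolean variables, [FLP16] finds the optimal exponent for graphs of a given polynomial average degree. We treat all classes of weights that have certain closure properties.

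Fix $r\ge2$. An instance of MAX-$r$CSP is a list of weighted constraints on a set $V$ of $n$ Boolean variables. Each constraint is a satisfiable predicate on $r$ distinct variables. A predicate may be always true, and several constraints may use the same variables. Let $A_e$ be the total weight of the constraints on the $r$-set $e$. Put

$$W=\sum_eA_e,\qquad D_v=\sum_{e\ni v}A_e,\qquad \bar D=\frac1n\sum_vD_v,\qquad A(x)=\sum_eA_e\prod_{v\in e}x_v .$$

A random assignment shows that $\mathrm{OPT}\ge2^{-r}W$. We restrict only the weights $A$, and never the predicates. For example, a dense instance is padded with true constraints until all the $A_e$ are equal. In this notation the *core-strength* of [FKKV05] takes the form

$$\Big(\sum_vD_v\Big)^{r-2}\sum_e\frac{A_e^2}{\prod_{v\in e}(D_v+\bar D)},$$

and a class is *core-dense* if this quantity is bounded on it.

**Definition 1.** The *excess* $\kappa(A)$ of nonzero weights $A$ is the least $\kappa$ for which some probability vector $p$ on $V$ satisfies $A_e\le\kappa W\prod_{v\in e}p_v$ for all $e$.

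A *scaling* replaces $A_e$ by $A_e\prod_{v\in e}a_v$, where the $a_v$ are positive. A *sunflower* consists of disjoint sets $K,P_1,\dots,P_s$, the kernel and the petals, with $|K|=r-j$ and $|P_i|=j$ for some $2\le j\le r$.

**Definition 2.** Such sets form an *$\eta$-sunflower* in $A$ if, after some scaling, each $K\cup P_i$ has weight 1 and every other $r$-set $e$ with $K\subseteq e\subseteq K\cup P_1\cup\dots\cup P_s$ has weight at most $\eta$.

For fixed $s$, the absence of $\eta$-sunflowers is a condition on boundedly many variables at a time, as the triangle inequality is. Our first theorem turns it into a global density bound. By an *efficient scheme* we mean a deterministic algorithm that, for $0<\epsilon\le1/2$, finds a $(1-\epsilon)$-approximation in time $2^{O(\epsilon^{-2}\log(1/\epsilon))}$ times a fixed polynomial in the input length.

**Theorem 1.** *Let $s\ge2$ and $0<\eta<1$. If $A\neq0$ has no $\eta$-sunflower with $s$ petals, then*

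$$\kappa(A)\le r!\,\eta^{1-r}(rs)^{rs^{r-1}}.$$

*MAX-$r$CSP has an efficient scheme on every class of weights of bounded excess.*

From now on a *class* $\mathcal W$ is invariant under renaming variables and is topologically closed for each $n$. Its members may be irrational, so we fix any $0<\xi\le1$ and take as inputs the instances whose rational weights agree with a member up to a factor $1+\xi$ in each entry. We call a class

- *hereditary* if it is preserved by restriction to subsets of the variables;
- *scalable* if it is hereditary and preserved by scaling;
- *convex* if it is preserved by nonnegative linear combinations on a common variable set.

The next theorem identifies the scalable classes to which low-rank approximation applies.

**Theorem 2.** *For a scalable class $\mathcal W$ the following are equivalent.*

1. *For some $s\ge2$ and $0<\eta<1$, no member has an $\eta$-sunflower with $s$ petals.*
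2. *The excess is bounded on $\mathcal W$.*
3. *For some $c>0$, all members satisfy $A(\sum_ix^{(i)})^{1/r}\ge c\sum_iA(x^{(i)})^{1/r}$ for all finite families of nonnegative vectors.*
4. *For each $\epsilon>0$, the class becomes core-dense after discarding at most an $\epsilon$ fraction of the weight of each member.*
5. *For each $\epsilon>0$ there is a $k$ such that the objective of every instance is within $\epsilon W$, on all assignments, of a sum of $k$ products of $r$ affine functions.*

*For $r=2$ they are also equivalent to $\mathcal W$ being core-dense.*

Condition 3 is an approximate form of log-concavity. For exactly log-concave polynomials [AOV18, BH20], a density bound of this type is implicit in the entropy inequality of [AOV18].

To *identify* variables, take a surjection $\phi:V\to V'$, move the weight of each $e$ to $\phi(e)$, and drop it if $|\phi(e)|<r$.

**Theorem 3.** *Let $\mathcal W$ be scalable and preserved by identification. If the conditions of Theorem 2 hold, MAX-$r$CSP on $\mathcal W$ has an efficient scheme. Otherwise it is at least as hard to approximate as unrestricted weighted MAX-2CSP, and so is NP-hard to approximate within some constant factor.*

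Classes defined by local linear inequalities are hereditary and convex. For them, the boundary is the local density condition of [FKKV05, Theorem 4], with $\bar D$ added to the degrees.

**Theorem 4.** *Let $\mathcal W$ be hereditary and convex. If for some constant $c$ all members satisfy*

$$A_e\le\frac{c}{n^{r-1}}\sum_{v\in e}(D_v+\bar D)\quad\text{for all }e,\tag{1}$$

*then MAX-$r$CSP on $\mathcal W$ has an efficient scheme. Otherwise it is NP-hard to approximate within some constant factor.*

For graphs we can also drop heredity. Let $r=2$, let $\pi_v=D_v/2W$, and let $B_{uv}=A_{uv}/\sqrt{D_uD_v}$, with zero rows for isolated variables. Write $B_U$ for the principal submatrix on $U$. Let $\mathrm{rk}_\epsilon(A)$ be the least number of singular values of $B_U$ exceeding $\epsilon$, over all $U$ with $\pi(U)\ge1-\epsilon$. Define

$$\rho(\mathcal W)=\inf\{\beta>0:\ \text{for every }\epsilon>0,\ \mathrm{rk}_\epsilon(A)\le n^\beta\text{ for all members with }n\text{ large}\}.$$

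**Theorem 5.** *Let $r=2$ and let $\mathcal W$ be convex. Running times are stated up to a factor polynomial in the input length.*

*(a) If $\beta>\rho(\mathcal W)$, then for each fixed $\epsilon>0$ a $(1-\epsilon)$-approximation can be found in time $2^{O(n^\beta)}$.*

*(b) If $0<\beta<\rho(\mathcal W)$, there are $\epsilon,\delta>0$ such that an algorithm of this kind would give circuits of size $2^{m^{1-\delta}}$ for 3SAT formulas of length $m$, for infinitely many $m$.*

The conclusion of (b) contradicts the non-uniform, almost-everywhere form of the satisfiability hypothesis of [SH90].

These results do not classify arbitrary classes. Weighted planar graphs, for example, contain large sunflowers and still have a PTAS by the method of [B94]; they are preserved neither by identification nor by sums. Also, Theorem 5 does not decide whether a PTAS exists when $\rho=0$.

Section 2 proves Theorem 5. The excess bound is proved in Section 3, and the scheme and Theorems 2–4 in Section 4. Section 5 completes the case $r=2$ of Theorem 2 and derives the following examples.

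**Corollary 6.** *For fixed $r$ and $t>0$, MAX-$r$CSP has an efficient scheme when $A_e$ is any of the following:*

- *the $t$-th power of a quasimetric with a fixed constant ($r=2$);*
- *the indicator of the bases of a rank-$r$ matroid;*
- *the $t$-th power of the volume of the simplex spanned by $e$, for points in a Euclidean space of any dimension;*
- *$|T_e|^t$, for a symmetric real tensor $T$ whose $n\times n^{r-1}$ flattening has bounded rank.*

## 2 The case of graphs

Here $r=2$. For $S\subseteq V$, let $w(S)$ be the fraction of the weight lying inside $S$, so that $w(S)\le\pi(S)$. A *$(\beta,c)$-splitting* is a family of disjoint sets $S_i$ with $\pi(S_i)\le n^{-\beta}$ and $\sum_iw(S_i)\ge c$. We show that splittings are the only obstacle to low-rank approximation, and then that a splitting makes a convex class hard.

The first lemma uses the random-walk argument of Arora, Barak and Steurer [ABS10].

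**Lemma 7.** *Let $0<\beta'<\beta$ and $0<\epsilon<1$. There is a $c>0$ such that, for large $n$, we can find in polynomial time one of the following:*

- *a set $U$ with $\pi(U)\ge1-\epsilon$ for which at most $n^\beta$ singular values of $B_U$ exceed $\epsilon$;*
- *a $(\beta',c)$-splitting.*

*Proof.* Put $\delta=(\beta-\beta')/2$ and $\gamma=\epsilon^{4/\delta}$. Start with $U=\{v:\pi_v\ge n^{-2}\}$, which has measure at least $1-\epsilon/2$. Whenever $B_U$ has more than $n^\beta$ singular values above $\epsilon$, we will find a nonempty $S\subseteq U$ with

$$\pi(S)\le n^{-\beta'},\qquad w(S)\ge\gamma^2\pi(S)/16,$$

and remove it from $U$. If the removed sets ever reach total measure $\epsilon/2$, they form a splitting with $c=\gamma^2\epsilon/32$. Otherwise the process ends in the first outcome.

To find $S$, consider the operator $(Pf)(u)=\sum_{v\in U}A_{uv}f(v)/D_u$ on functions on $U$. It is self-adjoint in $L^2(\pi)$, is similar to $B_U$, and is a contraction in both $L^1(\pi)$ and $L^2(\pi)$. Let $t=\lfloor\delta\ln n/(2\ln(1/\epsilon))\rfloor$ and $R=n^{\beta-\delta}$. Then

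$$\sum_{v\in U}\pi_v\big\|P^t(1_v/\pi_v)\big\|_2^2=\operatorname{Tr}P^{2t}\ge n^\beta\epsilon^{2t}\ge R.$$

So for some $v$ the functions $f_i=P^i(1_v/\pi_v)$ satisfy $\|f_i\|_1\le1$ and $\|f_i\|_2\ge\sqrt R$ for all $i\le t$. Since $\|f_0\|_2\le n$, some $i<t$ has $\|f_{i+1}\|_2/\|f_i\|_2\ge n^{-1/t}\ge\gamma$. Put $g=f_i/\|f_i\|_2+f_{i+1}/\|f_{i+1}\|_2$, extended by zero outside $U$. Then $g\ge0$ and

$$\langle g,Pg\rangle\ge2\gamma,\qquad\|g\|_2^2\le4,\qquad\|g\|_1\le2/\sqrt R.$$

Choose an ordered pair $(u,v)$ with probability $A_{uv}/2W$, and let $S_\theta=\{g^2>\theta\}$. By Cauchy–Schwarz,

$$\int_0^\infty w(S_\theta)\,d\theta=E\min(g_u^2,g_v^2)\ge\frac{(E\,g_ug_v)^2}{E\max(g_u^2,g_v^2)}\ge\frac{\gamma^2}{2}.$$

The range $\theta\le\theta_0=\gamma^4R/64$ contributes at most $\sqrt{\theta_0}\,\|g\|_1\le\gamma^2/4$. Moreover $\int\pi(S_\theta)\,d\theta\le4$. Hence for some $\theta\ge\theta_0$ the set $S_\theta$ is nonempty and $w(S_\theta)\ge\gamma^2\pi(S_\theta)/16$. Its measure is at most $4/\theta_0\le n^{-\beta'}$ for large $n$. We find it by trying all $v$, all $i$ and all level sets. $\square$

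**Lemma 8.** *If $A$ has a $(\beta,c)$-splitting, then $\mathrm{rk}_{c/8}(A)\ge c^2n^\beta/16$.*

*Proof.* Let $\pi(U)\ge1-c/8$ and $S_i'=S_i\cap U$. Then $\sum_iw(S_i')\ge3c/4$. The sets with $w(S_i')\le(c/4)\pi(S_i')$ contribute at most $c/4$ to this sum, so the number $M$ of the others is at least $cn^\beta/2$.

Their normalized indicators are orthonormal and have Rayleigh quotients at least $c/4$. Thus the $M$ largest singular values of $B_U$ sum to at least $cM/4$. Each is at most 1, so at least $cM/8$ of them exceed $c/8$. $\square$

The next lemma passes from the weights to arbitrary predicates. Its proof uses the squaring trick of [BRS11].

**Lemma 9.** *Suppose $|M_{ab}|\le N_{ab}$ for all $a,b$, and $\|N\|_2\le1$. If at most $R$ singular values of $N$ exceed $\tau^2/2$, then at most $4R/\tau^4$ singular values of $M$ exceed $\tau$.*

*Proof.* Suppose $k$ singular values of $M$ exceed $\tau$. Let $x_a,y_b\in\mathbf R^k$ be the rows of the matrices of the corresponding left and right singular vectors. Put $G_{ab}=\langle x_a,y_b\rangle^2/(|x_a||y_b|)$, with $0/0=0$. By Cauchy–Schwarz,

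$$(k\tau)^2\le\Big(\sum N_{ab}|\langle x_a,y_b\rangle|\Big)^2\le\Big(\sum N_{ab}|x_a||y_b|\Big)\langle N,G\rangle\le k\langle N,G\rangle.$$

We have $\|G\|_F^2\le\sum\langle x_a,y_b\rangle^2=k$. Also $G_{ab}$ is the inner product of $x_a\otimes x_a/|x_a|$ with $y_b\otimes y_b/|y_b|$, so $G$ has trace norm at most $k$. Splitting $N$ into its top $R$ singular terms and the remainder gives $k\tau^2\le\sqrt{Rk}+k\tau^2/2$. $\square$

*Proof of Theorem 5(a).* Choose $\rho<\beta'<\beta_1<\beta$ and $\tau=\epsilon/52$. Apply Lemma 7 to the input, with exponents $\beta',\beta_1$ and threshold $\tau^2/2$.

The input is within a factor 2 of a member of $\mathcal W$, and this changes $\pi$ and $w$ by factors of at most 4. By Lemma 8 and the definition of $\rho$, a splitting can therefore be returned only for bounded $n$. For bounded $n$ we use exhaustive search.

Otherwise discard the constraints that meet $V\setminus U$, losing at most $\tau^2W$. Apply Lemma 11 of Section 4 with $p=\pi$. Its matrix $T$ satisfies $0\le T/2W\le B_U\otimes J/2$ entrywise, where $J$ is the $2\times2$ all-ones matrix. The right side has the same nonzero singular values as $B_U$. So $\|T\|_2\le2W$, and by Lemma 9 at most $4n^{\beta_1}/\tau^4$ singular values of $T$ exceed $2\tau W$. The total loss is at most $13\tau W\le\epsilon\,\mathrm{OPT}$, and the time is $2^{O(n^{\beta_1}\log n)}$. $\square$

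### 2.1 The matching lower bound

We use the quasi-linear PCP theorem [BS08, D07], followed by the standard linear-size reductions [PY91], in this form. There are constants $\Delta$ and $g>0$ and a polynomial-time reduction with the following properties. It maps a 3SAT formula of length $m$ to a number $L$ and a unit-weight MAX-2CSP instance $H$ on $h\le m(\log m)^{O(1)}$ variables. Each variable occurs in between 1 and $\Delta$ constraints. If the formula is satisfiable then $\mathrm{OPT}(H)\ge L$, and otherwise $\mathrm{OPT}(H)\le L-gh$.

*Proof of Theorem 5(b).* Choose $\beta<\beta_1<\beta'<\beta_2<\rho$. For some $\epsilon_0>0$ there are arbitrarily large members with $\mathrm{rk}_{\epsilon_0}(A)>n^{\beta_2}$. By Lemma 7 they have $(\beta',c)$-splittings for a fixed $c>0$. Take such a member, normalize it to $W=1$, and put $m=\lfloor n^{\beta_1}\rfloor$.

Average $A$ over the permutations that preserve each set $S_i$ of the splitting. The result $A'\in\mathcal W$ is uniform inside each $S_i$. Ignore the sets with $w(S_i)<n^{-2}$, whose total weight is at most $1/n$.

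In each remaining set choose two disjoint *blocks* of size $b_i$, the largest power of two with $2b_i\le|S_i|$. Let $\omega_i$ be the largest integer power of two not exceeding $w(S_i)/8$. Since $\binom{|S_i|}2<8b_i^2$, every pair of variables between the two blocks has weight at least $\omega_i/b_i^2$.

There are $O(\log^2n)$ types $(b_i,\omega_i)$. Given $H$, group the block pairs of each type into batches of $h$. The pairs left over have total $\omega$-value $O(hn^{-\beta'}\log^2n)=o(1)$. Let $\Omega$ be the sum, over batches, of the common value $\omega$ of the batch. Then $h\Omega\ge c/32$ for large $n$.

In each batch, label $h$ of the $2h$ blocks by the variables of $H$. Partition the constraints of $H$ into at most $2\Delta$ matchings. For each matching, take a copy of $A'$ in which the blocks are permuted within every batch, so that each constraint of the matching is covered by its own block pair. Add these copies together. Add also the average of $A$ over all permutations, which is the uniform complete graph. The sum belongs to $\mathcal W$ and has weight at most $2\Delta+1$.

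In a batch of type $(b,\omega)$, place each constraint of $H$, with weight $\omega/b^2$, on every pair between the corresponding blocks. Fill all remaining weight with true constraints. The objective is multi-affine in the fractions of ones in the blocks, so some optimum is constant on each block. Hence

$$\mathrm{OPT}=C_0+\Omega\cdot\mathrm{OPT}(H),$$

where $C_0$ is the weight of the true constraints. The two cases of the reduction differ by at least $gc/32$, so any $\epsilon<gc/(32(2\Delta+1))$ distinguishes them.

As advice we need only the blocks, their types, and $A'$ rounded down to multiples of $2^{-\lceil10\log_2n\rceil}$. This rounding preserves the lower bounds $\omega_i/b_i^2$, which are powers of two of size at least $n^{-4}/16$. Because of the uniform summand, it changes each final weight by a factor $1-O(n^{-8})$. We obtain circuits of size $2^{O(m^{\beta/\beta_1})}$ for infinitely many $m$. $\square$

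## 3 Rank-1 bounds via sampling

We now prove the inequality of Theorem 1. Delete isolated variables and normalize to $W=1$.

Here is the idea. If the excess is large, duality gives a distribution on $r$-sets that are all much heavier than its own marginals would predict. We make the variables of such a set independent in stages. At some stage the weight must drop sharply, and independent samples taken at that stage form a sunflower.

**Lemma 10.** *There are a positive probability vector $p$ and an exchangeable random tuple $X=(X_1,\dots,X_r)$ of distinct variables such that each $X_l$ has law $p$, and*

$$A_{\{X_1,\dots,X_r\}}=\kappa(A)\prod_lp_{X_l}$$

*with probability 1.*

*Proof.* Let $p$ maximize the concave function

$$\min_{e:A_e>0}\Big(\sum_{v\in e}\ln p_v-\ln A_e\Big)$$

over probability vectors. The maximum equals $-\ln\kappa(A)$. It is attained in the interior, because no variable is isolated.

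The optimality conditions give a probability distribution $\nu$ on the sets attaining the minimum, and a number $\mu$, with $\sum_{e\ni v}\nu_e/p_v=\mu$ for all $v$. Multiplying by $p_v$ and summing shows that $\mu=r$. Draw $e$ from $\nu$ and order it uniformly at random. $\square$

For a tuple $(v_1,\dots,v_r)$ put

$$Z(v_1,\dots,v_r)=\frac{A_{\{v_1,\dots,v_r\}}}{\prod_lp_{v_l}},$$

with $Z=0$ if an entry repeats. A *pattern with $m$ blocks* is a random $r$-tuple formed from $m$ independent nonempty blocks, where a block of size $j$ has the law of $(X_1,\dots,X_j)$. For $\lambda>0$, let $Q_m(\lambda)$ be the largest value of $\Pr(Z>\lambda)$ over patterns with at least $m$ blocks.

Lemma 10 gives $Q_1(\lambda)=1$ for $\lambda<\kappa(A)$. The pattern with $r$ blocks has $EZ=r!$, so $Q_r(\lambda)\le r!/\lambda$.

**Claim 1.** *If $A$ has no $\eta$-sunflower with $s$ petals, then for $m<r$,*

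$$Q_m(\lambda)^s\le(rs)^r\,Q_{m+1}(\eta\lambda).$$

*Proof.* Take a pattern attaining $Q_m(\lambda)$. If all its blocks are singletons, then $Q_m(\lambda)\le Q_{m+1}(\eta\lambda)$ and we are done.

Otherwise choose a block of size $j\ge2$, and let $K$ consist of the other $r-j$ entries. Draw independent copies $P_1,\dots,P_s$ of this block. Conditioning on $K$ and applying Jensen's inequality, we see that the event

$$\mathcal E:\qquad Z(K,P_i)>\lambda\ \text{ for all }i$$

has probability at least $Q_m(\lambda)^s$.

Call a choice $Y$ of $j$ of the $js$ positions in the $P_i$ *mixed* if the positions do not all lie in one $P_i$. We show that on $\mathcal E$ some mixed $Y$ has $Z(K,Y)>\eta\lambda$.

Suppose first that $P_i$ and $P_{i'}$ share a variable, with $i\neq i'$. In $P_i$, replace its position by its position in $P_{i'}$. This choice is mixed because $j\ge2$, and its value is $Z(K,P_i)>\lambda$.

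Suppose instead that the $P_i$ are disjoint. Since $Z(K,P_i)>0$, the sets $K,P_1,\dots,P_s$ form a sunflower. Scale each variable $v$ by $\lambda^{-1/r}/p_v$, so that the weights become $Z/\lambda$. Then scale down one variable in each petal until $K\cup P_i$ has weight exactly 1. The second step increases no weight. So if every mixed $Y$ had $Z(K,Y)\le\eta\lambda$, we would have an $\eta$-sunflower.

There are at most $(rs)^r$ mixed choices, and for each of them $(K,Y)$ is a pattern with at least $m+1$ blocks. The union bound gives the claim. $\square$

Take $0<\lambda<\kappa(A)$ and apply the claim $r-1$ times. This gives

$$\frac{r!}{\eta^{r-1}\lambda}\ge Q_r(\eta^{r-1}\lambda)\ge(rs)^{-r(1+s+\dots+s^{r-2})}\ge(rs)^{-rs^{r-1}}.$$

Letting $\lambda$ increase to $\kappa(A)$ proves the inequality of Theorem 1.

## 4 Approximation schemes and hardness for MAX-$r$CSP

The algorithm is the scale-and-enumerate method of [FKKV05]. We replace its tensor decomposition by a projection onto singular vectors, as in [DDV00]. As usual we suppress rounding errors in square roots and singular vectors.

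Let $f_e(b)\in[0,A_e]$ be the weight satisfied on $e$ by $b\in\{0,1\}^e$. A fractional assignment is a vector $y\ge0$ with $y_{v0}+y_{v1}=1$ for all $v$. Its value is

$$F(y)=\sum_{e,b}f_e(b)\prod_{v\in e}y_{vb_v}.$$

Since $F$ is affine in each variable, $y$ can be rounded to an assignment without loss.

Let $p$ be positive with $\sum_vp_v\le1$. Define a symmetric tensor $T$, indexed by the pairs $(v,b_v)$, with entries $f_e(b)/(r!\prod_{v\in e}\sqrt{p_v})$ and with zeros where a variable repeats. For $z_{vb}=\sqrt{p_v}\,y_{vb}$ we have $F(y)=T(z,\dots,z)$ and $|z|\le1$.

**Lemma 11.** *Flatten $T$ to a matrix with one index for the rows. Suppose its singular values are at most $\Lambda$, and at most $k$ of them exceed $\sigma$. Then $F$ is within $r\sigma$ of a sum of $k^r$ products of $r$ affine functions. Moreover, an assignment of value at least $\mathrm{OPT}-3r\sigma$ can be found by solving at most $(2+2\Lambda\sqrt k/\sigma)^k$ linear programs.*

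*Proof.* Let $\Pi$ project onto the left singular vectors with singular value above $\sigma$. Replacing $z$ by $\Pi z$ in one argument of $T$ changes the value by at most $\sigma$. So $F(y)$ is within $r\sigma$ of $T(\Pi z,\dots,\Pi z)$. Expanding in the coordinates of $\Pi z$ gives the first assertion.

These coordinates lie in $[-1,1]$. Cover their range by cubes of diameter $\sigma/\Lambda$. For each cube, use linear programming to find a fractional assignment that maps into it, if one exists. The function $T(z,\dots,z)$ is $r\Lambda$-Lipschitz on the unit ball. So the point found in the cube of an optimal assignment has value at least $\mathrm{OPT}-3r\sigma$. Round the best point found. $\square$

*Proof of Theorem 1, concluded.* Suppose $\kappa(A)\le\kappa_0$. Averaging an optimal vector with the uniform one costs a factor of at most $2^r$. Maximize the concave function in Lemma 10 over probability vectors with all $p_v\ge1/(2n)$, to additive error $\ln2$. In polynomial time this gives $p$ with $A_e\le\kappa W\prod_{v\in e}p_v$, where $\kappa=2^{r+1}\kappa_0$. Then

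$$\|T\|_F^2\le\frac{2^r}{r!}\sum_e\frac{A_e^2}{\prod_{v\in e}p_v}\le2\kappa W^2.$$

Apply Lemma 11 with $\Lambda=\sqrt{2\kappa}\,W$, $\sigma=\epsilon W/(3r2^r)$ and $k\le\Lambda^2/\sigma^2=O(\epsilon^{-2})$. $\square$

### 4.1 Scalable classes

A *pure sunflower* is the weight function on $K\cup P_1\cup\dots\cup P_s$ that equals 1 on the sets $K\cup P_i$ and 0 elsewhere.

**Lemma 12.** *If condition 1 of Theorem 2 fails for a scalable class, then for every $s\ge2$ the class contains a pure sunflower with $s$ petals.*

*Proof.* Take an $\eta$-sunflower, restrict to its variables, and scale as in Definition 2. Now scale the kernel variables by $t$ and the petal variables by $t^{-(r-j)/j}$. A set that misses $i$ kernel variables is multiplied by $t^{-ir/j}$. Let $t\to\infty$, and then let $\eta\to0$ along a sequence on which $j$ is constant. The class is closed, so it contains the limit. $\square$

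*Proof of Theorem 2.* Theorem 1 gives $1\Rightarrow2$. Assume 2, with bound $\kappa$.

To prove 3, let $a=\sum_ix^{(i)}$. We may assume $A(a)>0$. Restrict $A$ to the support of $a$ and scale by $a$. The resulting member has total weight $A(a)$. If $p$ witnesses its excess, then

$$A(x^{(i)})\le\kappa A(a)\Big(\sum_vp_vx^{(i)}_v/a_v\Big)^r.$$

Taking $r$-th roots and summing over $i$ gives 3 with $c=\kappa^{-1/r}$.

To prove 4, let $p$ witness the excess of $A$. As long as some variable $v$ has current degree strictly between 0 and $\epsilon Wp_v$, discard all weight on sets containing it. At most $\epsilon W$ is discarded in total. In terms of the final degrees $D_v'$, every surviving set satisfies $A_e\le\kappa\epsilon^{-r}W^{1-r}\prod_{v\in e}D'_v$. So the core-strength is at most $r^{r-2}\kappa\epsilon^{-r}$.

Condition 5 follows from Lemma 11 and the bound on $\|T\|_F$ above.

Now suppose 1 fails. We show that the pure sunflowers of Lemma 12 violate each of 3, 4 and 5 as $s\to\infty$.

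For 3, let $x^{(i)}$ equal 1 on $P_i$, equal $1/s$ on $K$, and vanish elsewhere. Then $\sum_iA(x^{(i)})^{1/r}=s^{j/r}$, whereas $A(\sum_ix^{(i)})^{1/r}=s^{1/r}$.

For 4, keep any weights of total at least $s/2$. Their squares sum to at least $s/4$. Petal degrees are at most 1, kernel degrees are at most $s$, and the average degree is at most $r$. So the core-strength is $\Omega(s^{r-2}\cdot s/s^{r-j})=\Omega(s^{j-1})$.

For 5, let $s$ be a power of two. On $K\cup P_i$, require two chosen variables $x_i,y_i$ of $P_i$ to be equal, and fix all other variables. In $\pm1$ notation the objective is $(s+\langle x,y\rangle)/2$. Let $x$ and $y$ range over the rows of a Hadamard matrix. A product of $r$ affine functions gives a matrix of rank at most $2^r$. So condition 5 with $\epsilon=1/8$ would give a matrix of rank at most $k2^r+1$ that is entrywise within $1/4$ of the $s\times s$ identity. Such a matrix has rank $\Omega(\log s)$ [A09].

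The assertion for $r=2$ follows from Theorem 14 below, since core-density implies 4. $\square$

*Proof of Theorem 3.* The first case follows from Theorem 1. In the second case, take any weighted MAX-2CSP instance with $s\ge2$ constraints of positive weight and no isolated variable. Take a pure sunflower in $\mathcal W$ with one petal for each constraint.

Scale the first variable of each petal by the weight of its constraint. Map the first two variables of the petal to the two variables of the constraint. For each $l\ge3$, identify the $l$-th variables of all the petals with one another.

The result is a member of $\mathcal W$. It has the weights of the given instance, with the same $r-2$ extra variables added to every constraint. Letting the predicates ignore the extra variables preserves the objective exactly. Finally, MAX-CUT is NP-hard to approximate within any factor above $16/17$ [H01]. $\square$

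### 4.2 Hereditary convex classes

*Proof of Theorem 4.* If (1) holds, put $p_v=(D_v+\bar D)/(2rW)$. This is a probability vector with $p_v\ge1/(2n)$. So

$$A_e\le\frac{2cr^2W}{n^{r-1}}\max_{v\in e}p_v\le c\,r^22^r\,W\prod_{v\in e}p_v,$$

and Theorem 1 applies.

It remains to show that either (1) holds or the problem is hard. For a probability vector $\alpha=(\alpha_0,\dots,\alpha_r)$ and an $r$-set $R$, define $A^{\alpha,R}_e=\alpha_{|e\cap R|}$. For $n\ge2r$, let $C_n$ be the set of $\alpha$ for which this function on $n$ variables belongs to $\mathcal W$. The sets $C_n$ are compact, and by heredity they decrease with $n$.

*Case 1: some $C_{n_0}$ has no point with $\alpha_0=\alpha_1=0$.* Then for some $\gamma>0$ we have $\alpha_0+\alpha_1\ge\gamma$ on $C_n$ for all $n\ge n_0$.

Take a member $A$ with $n\ge n_0$ and a set $e$. Average $A$ over the permutations that preserve $e$. In the result, a set meeting $e$ in $i$ variables has a weight $a_i$ that depends only on $i$. The vector $a$ is zero or a multiple of a point of $C_n$. Therefore

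$$\gamma A_e=\gamma a_r\le a_0+a_1\le\frac{W}{\binom{n-r}{r}}+\frac{\sum_{v\in e}D_v}{r\binom{n-r}{r-1}}.$$

Since $W=n\bar D/r$, this gives (1). For $n<n_0$, (1) holds with $c=n_0^{r-1}$.

*Case 2: every $C_n$ has such a point.* By compactness, a single $\alpha$ with $\alpha_0=\alpha_1=0$ lies in all the $C_n$. Fix a rational vector $\tilde\alpha$ that agrees with $\alpha$ up to a factor $1+\xi$ in each coordinate.

Given a graph on $n\ge2r$ vertices, choose for each edge $uv$ an $r$-set $R_{uv}$ containing $u$ and $v$. Then $\sum_{uv}A^{\tilde\alpha,R_{uv}}$ is an admissible weight function. In the summand for $uv$, put the constraint $x_u\ne x_v$ on the sets containing both $u$ and $v$, and true constraints on the other sets.

Every set of positive weight in this summand contains a pair from $R_{uv}$. By symmetry, the constraint $x_u\ne x_v$ receives a fraction $\theta\ge1/\binom r2$ of the summand, and $\theta$ is the same for every edge. An assignment that cuts a fraction $\phi$ of the edges therefore has value $(1-\theta+\theta\phi)W$. The hardness of MAX-CUT completes the proof. $\square$

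**Remark.** Suppose $\mathcal W$ is defined by finitely many rational homogeneous linear inequalities, imposed on every ordered choice of $m$ distinct variables. Then $C_n$ is constant for $n\ge\max(m+r,2r)$. So a single linear program decides which case holds.

## 5 Exchange tensors

Theorem 1 turns any scale-invariant inequality that fails on $\eta$-sunflowers into an approximation scheme. The simplest such inequality is a weak form of the axiom for valuated matroids [DW92].

**Lemma 13.** *Let $C\ge1$. Suppose that, whenever $|e\setminus f|\ge2$,*

$$A_eA_f\le C\max A_{e'}A_{f'},\tag{2}$$

*where the maximum is over pairs of $r$-sets $\{e',f'\}\neq\{e,f\}$ with the same union and intersection as $e$ and $f$. Then $A$ has no $\eta$-sunflower with two petals for $\eta<C^{-1/2}$.*

*Proof.* Scaling multiplies both sides of (2) by the same number. For $e=K\cup P_1$ and $f=K\cup P_2$ we would get $1\le C\eta^2$. $\square$

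*Proof of Corollary 6.* Inequality (2) is preserved by positive powers, with a new constant. So in the first three examples we may take $t=1$.

Let $d$ be a quasimetric, so that $d(x,z)\le L\max(d(x,y),d(y,z))$ for a constant $L$. Given two pairs, name them $\{a,b\}$ and $\{x,y\}$ so that $d(a,x)$ is the least of the four cross distances. Then $d(a,b)\le L\,d(b,x)$ and $d(x,y)\le L\,d(a,y)$. This gives (2) with $C=L^2$.

For matroids, (2) holds with $C=1$ by the symmetric exchange property.

For volumes, fix $e$, $f$ and $u\in e\setminus f$. Map the points to $\mathbf R^{r-1}$ by a standard Gaussian matrix, and let $\Delta(e)$ be the volume of the image of $e$. The Plücker relation for affine determinants gives

$$\Delta(e)\Delta(f)\le\sum_{v\in f\setminus e}\Delta(e-u+v)\,\Delta(f-v+u).$$

A degenerate simplex has a degenerate image. For a nondegenerate one, the ratio of $\Delta$ to the original volume is distributed as the absolute determinant of an $(r-1)\times(r-1)$ Gaussian matrix. So there is an $L$, depending only on $r$, such that with positive probability all of the at most $2r+2$ ratios involved lie in $[1/L,L]$. This gives (2) with $C=rL^4$.

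Finally, let $A_e=|T_e|^t$, where the flattening of $T$ has rank less than $s$. Suppose $A$ has an $\eta$-sunflower with $s$ petals, where $\eta^{1/t}<1/s$. Choose $u_i\in P_i$. Consider the submatrix of the flattening with rows $u_i$ and columns $K\cup P_k-u_k$. After rows and columns are scaled, its diagonal entries have absolute value 1 and its other entries have absolute value below $1/s$. It therefore has rank $s$, a contradiction.

In each case Theorem 1 applies. $\square$

The weights $a_ua_v\,d(u,v)$, with $a\ge0$ and $d$ a pseudometric, are preserved by scaling. They are also preserved by identification, because weighted average distances between disjoint clusters satisfy the triangle inequality. So the closure of this family is a class on the tractable side of Theorem 3.

### 5.1 Sunflower-free graphs

For graphs, no weight needs to be discarded in condition 4 of Theorem 2.

**Theorem 14.** *Let $r=2$ and $A\ne0$. If every scaling of $A$ has excess at most $\kappa$, then $A$ has core-strength at most $64\kappa^2$.*

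*Proof.* We may ignore isolated variables. Let $q_u=\sum_vB_{uv}^2$ and $\chi=\sum_uq_u$. The core-strength is at most $\chi/2$.

The weights $\sqrt{q_uq_v}\,B_{uv}$ are a scaling of $A$. Their total is at most $\chi/2$, because $\|B\|_2\le1$. So for some probability vector $p$,

$$\sqrt{q_uq_v}\,B_{uv}\le\kappa\chi\,p_up_v/2 .$$

Call $u$ bad if $p_u>4q_u/\chi$. The bad variables have total $q$-value at most $\chi/4$. Hence the ordered pairs with neither end bad contribute at least $\chi/2$ to $\sum_{u,v}B_{uv}^2$. On each such pair, $B_{uv}^2\le64\kappa^2q_uq_v/\chi^2$. Summing gives $\chi/2\le64\kappa^2$. $\square$
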